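# GainQ: The Largest Speed-Up from Stateless Unbiased Gradient Quantization in Federated Learning with Ill-Conditioned Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantization is normally expected to cost communication rounds. The authors of QuAsyncFL report the opposite: their coarsest unbiased quantizer converges 75% faster than no quantization. We determine how large such a gain can be guaranteed to be on convex quadratic losses of arbitrary dimension and condition number κ. We keep the QuAsyncFL aggregation rule, with a constant learning rate and one local step, and allow every stateless unbiased gradient quantizer of relative variance m. Rates are worst-case and hold in probability, and gradients are accurate to an arbitrarily small positive tolerance. For identical clients and κ/(1+m)² → ∞, the best speed-up over the optimally tuned unquantized method is (1+o(1))S(m). The function S is explicit, with S(1/8) ≈ 1.55 and S(m)/m → 1.933…. A quantizer with a random gain, called GainQ, approaches this limit, and a matching lower bound covers all stateless quantizers. If the clients may have different Hessians, the best speed-up in the same regime falls to 1+o(1).**

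***Index Terms*—Asynchronous Federated Learning, Quantization, Communication Rounds, Lower Bounds, Random Stepsizes**

## I. Introduction

Federated learning trains a shared model on data that stay on the devices. Two standard tools reduce its communication burden. Asynchronous aggregation [2] removes the wait for slow devices, and quantization [3], [4] shortens each upload. QuAsyncFL, proposed by Liu *et al.* [1], combines the two.

The usual theory treats quantization as a trade of rounds for bits. An unbiased quantizer of relative variance $m$ multiplies the standard round bounds by $1+m$ [5], and this loss is unavoidable for the worst such quantizers [6]. The experiments in [1] point the other way. There, coarser quantization needs fewer rounds, and the coarsest setting is reported to be 75% faster than the unquantized method. The analysis in [1] does not explain this gain.

This suggests a question about the best quantizer in the class. How many rounds can unbiased noise of relative variance $m$ save, once the unquantized method has been tuned?

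One endpoint is known. Multiplying the gradient by a random scalar is a form of unbiased noise, and random stepsizes with arcsine-distributed inverses accelerate quadratic minimization by a factor of about $\sqrt\kappa$ [9]–[11]. That law has $m\approx\sqrt\kappa/2$. To our knowledge, the optimum under a smaller variance budget was not known, even for scalar noise. We find it in the quadratic model of Section II, for $\kappa\gg(1+m)^2$. Our contributions are as follows:

- We find in closed form the largest mean stepsize that is stable at a given relative variance. It is $S(m)$ times the deterministic limit. The optimal law has one atom and one continuous band.
- We construct GainQ, which approaches the speed-up $S(m)$ for identical clients. For fixed $m$, it sends the norm and $O(\log\kappa)$ bits per coordinate. It tolerates asynchrony when the mixing weight is close to one.
- We prove that no stateless unbiased quantizer does better, even if it is discontinuous or changes the direction of the gradient. We also prove that the speed-up vanishes for heterogeneous clients.

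Section II gives the model, and Section III gives the design and the theorems. Section IV evaluates the limit, Section V discusses earlier work, and Section VI concludes. The proofs are in the appendices.

## II. System Model

This section specifies the losses, the aggregation rule, the quantizers and the performance measure.

### A. Clients and Losses

Client $i$ has the loss

$$F_i(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^\top M_i(\mathbf w-\mathbf w^*),\qquad \mathbf w\in\mathbb R^d .$$

The matrices $M_i$ are symmetric and have a common range. Their nonzero eigenvalues lie in $[1/\kappa,1]$, where $\kappa\ge2$. They may be singular, as in overparameterized least squares. The clients are *identical* if all $M_i$ are equal.

A client computes its gradient with *tolerance* $\delta$. That is, it obtains a vector $\hat{\mathbf g}$, given by a fixed function of the model, with $\|\hat{\mathbf g}-\nabla F_i\|\le\delta\|\nabla F_i\|$.

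### B. Asynchronous Federated Learning

Upload $t$ arrives at time $T_t$, where $0=T_0\le T_1\le\cdots$. It was computed from an earlier model $\mathbf w(\pi(t))$ that is at most one time unit old, so $\pi(t)<t$ and $T_t-T_{\pi(t)}\le1$. The schedule is fixed in advance. With mixing weight $\alpha\in(0,1]$ and learning rate $\eta>0$, the server sets

$$\mathbf w(t)=(1-\alpha)\mathbf w(t-1)+\alpha\big[\mathbf w(\pi(t))-\eta Q(\hat{\mathbf g}_t)\big].\tag{1}$$

In the *sequential* schedule, $T_t=t$ and $\pi(t)=t-1$. Time then counts rounds, and only the product $\alpha\eta$ matters.

Rule (1) quantizes the gradient, as the introduction of [1] describes. The pseudocode of [1] quantizes the local model instead. Section IV-B explains why that variant generally has no convergence rate to compare.

### C. Gradient Quantization

A *stateless quantizer of variance $m$* is a random map $Q$, given in every dimension, such that

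$$E\,Q(\mathbf v)=\mathbf v,\qquad E\|Q(\mathbf v)-\mathbf v\|^2\le m\|\mathbf v\|^2 .\tag{2}$$

Each call sees only its input and uses fresh randomness. Conditions (2) are those of [1, Lemma 1].

A *design* is a triple $(\alpha,\eta,Q)$, with $\alpha$ and $\eta$ independent of $d$. An *instance* specifies the dimension, losses, gradient errors, initial model and schedule. Let $\Delta(t)$ be the distance from $\mathbf w(t)$ to the set of minimizers.

Define $R(m,\kappa)$ as the supremum of all $r$ for which some design of variance $m$ and some $\delta>0$ satisfy

$$\sup_{\text{instances}}\ \sup_{t:\,T_t\ge T}\Pr\big[\Delta(t)>e^{-rT}\Delta(0)\big]\to0\quad\text{as }T\to\infty .$$

Here the instances have identical clients. Reaching a small relative error $\xi$ thus takes time about $\ln(1/\xi)/R$.

Without quantization, $R(0,\kappa)=\ln\frac{\kappa+1}{\kappa-1}\sim2/\kappa$. This classical rate is attained by $\alpha=1$ and $\eta=2\kappa/(\kappa+1)$, and the two extreme eigenvalues show that it is optimal. The *speed-up* is $R(m,\kappa)/R(0,\kappa)$.

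## III. GainQ Design and Its Optimality

We first solve a scalar problem, then turn its solution into a quantizer, and finally compare that quantizer with all others.

### A. The Speed-Up Function

A random stepsize $h$ changes the logarithm of the error along an eigenvalue $\lambda$ by

$$u_h(\lambda)=E\ln|1-h\lambda|$$

on average. Call $h$ *stable* if $u_h\le0$ on $[0,1]$. A stable constant is at most $2$, but a stable random variable can have a larger mean.

For $X>0$, let $Y>X$ be the solution of $Y\tanh Y=X\coth X$. Put $W=\cosh2X+\cosh2Y$ and

$$\boxed{\;S_X=\frac{W}{2\sinh 2X},\qquad 1+m_X=\Big(1-\frac1W\Big)\coth X\;}\tag{3}$$

Also put $A=\coth^2X$ and $B=W/(2\sinh^2X)$. Let $\nu_X$ have an atom of mass $X/Y$ at $B$ and the density

$$\frac{2S_X}{\pi h(B-h)}\sqrt{\frac{A-h}{h-1}},\qquad 1<h<A .\tag{4}$$

*Lemma 1:* We have $1<A<B\le4S_X^2$, and $\nu_X$ is a probability law. If $h\sim\nu_X$, then $h$ is stable, $u_h=0$ on $[1/A,1]$, and

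$$Eh=2S_X,\qquad Eh^2=(1+m_X)(Eh)^2\ge S_XB .$$

*Proof:* See Appendix A. ∎

The next lemma shows that no stable law with at least this mean has a smaller relative variance. For a measure $\sigma$, write $V_\sigma(h)=\int\ln|1-h\lambda|\,d\sigma(\lambda)$.

*Lemma 2:* For each $X>0$ there are a probability measure $\sigma$ with a density on $[1/A,1]$, a bounded function $\psi\le V_\sigma$, and a constant $c_X>0$ with the following property. Every real random variable $h$ with mean $\beta\ge2S_X$ and variance at most $m\beta^2$ satisfies

$$E\psi(h)\ge c_X(m_X-m).$$

*Proof:* See Appendix A. ∎

*Lemma 3:* The rule $S(m_X)=S_X$, with $S(0)=1$, defines a continuous increasing bijection $S:[0,\infty)\to[1,\infty)$. As $m\to0$, we have $S(m)-1\sim2m\ln(1/m)$. As $m\to\infty$,

$$\frac{S(m)}{m}\to\frac1{1-Y_0^{-4}}=1.933\ldots,\qquad\text{where } Y_0\tanh Y_0=1 .$$

In particular, $S(m)=\Theta(1+m)$.

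*Proof:* See Appendix A. ∎

### B. GainQ

The law $\nu_X$ lies on the boundary of stability and takes infinitely many values. A small modification removes both problems.

*Lemma 4:* For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds for every $m>0$. There is a finitely valued $h\ge1$ with mean $\eta\ge2(1-\epsilon)S(m)$ and variance less than $m\eta^2$. There are also constants $\theta\in(0,1]$ and $k\ge1$ such that independent copies of $h$ satisfy

$$E\max_{\lambda\in[1/\kappa,1]}\prod_{j=1}^n|1-h_j\lambda|^\theta\le k\,e^{-\theta\eta n/\kappa}\tag{5}$$

for all $n\ge0$ and all $\kappa\ge C_\epsilon(1+m)^2$.

*Proof:* See Appendix B. ∎

**Algorithm 1** GainQ with precision $\delta$

> **Input:** $\mathbf v\in\mathbb R^d$. If $\mathbf v=0$, return $0$.
>
> 1. Round each coordinate of $\mathbf v/\|\mathbf v\|$, without bias, to a neighboring multiple of $\delta/\sqrt d$. Call the result $\mathbf z$.
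> 2. Draw $h$ independently from the law of Lemma 4.
> 3. Transmit $\|\mathbf v\|$, $\mathbf z$ and the index of $h$.
>
> **Output:** $Q(\mathbf v)=(h/\eta)\|\mathbf v\|\,\mathbf z$.

### C. Convergence Analysis

Below, $C_\epsilon$ denotes a sufficiently large constant that depends only on $\epsilon$.

*Theorem 1:* Let $\epsilon\in(0,1)$, $m>0$ and $\kappa\ge C_\epsilon(1+m)^2$. There are a gain law and positive constants $\eta,\theta,c,C$, depending only on $m$ and $\epsilon$, such that the following hold with $\delta=c\kappa^{-1/\theta}$.

1. GainQ satisfies (2) and sends at most $Cd\log\kappa$ bits besides the norm.
2. For every $\alpha\in[1-\delta,1]$ and every instance with identical clients and tolerance $\delta$,

$$E\,\Delta(t)^\theta\le C\exp\Big(-\theta(1-\epsilon)\frac{2S(m)}\kappa T_t\Big)\Delta(0)^\theta .$$

On the sequential schedule, any $\alpha\in(0,1]$ can be used with learning rate $\eta/\alpha$.

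*Proof:* See Appendix B. ∎

A general quantizer can rotate the gradient, and its law can depend on the input in any way. The next lemma shows that, in high dimension, it is no more useful than an adaptively chosen scalar gain. For a given design, put $\beta=\alpha\eta$. Call a real random variable *admissible* if it has mean $\beta$ and variance at most $m\beta^2$.

*Lemma 5:* Fix a design of variance $m$, a tolerance $\delta>0$, and numbers $0\le r<r'$. Let $\psi$ be bounded, with $E\psi(h)\ge-r$ for every admissible $h$. Let $K$ be sufficiently large in terms of $\sup|\psi|$ and $r'-r$. Suppose that a unit vector $\mathbf x_0\in\mathbb R^n$ and symmetric matrices $D_1,\dots,D_K$ with spectra in $[1/\kappa,1]$ satisfy

$$\ln\|(I-h_tD_t)\cdots(I-h_1D_1)\mathbf x_0\|\ge\sum_{j=1}^t\psi(h_j)\tag{6}$$

for all $t\le K$ and all real $h_j$. Then, for some isometry $U:\mathbb R^n\to\mathbb R^d$, there is a sequential instance with tolerance $\delta$ and Hessian $UD_tU^\top$ in round $t$ on which

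$$\Pr\Big[\min_{t\le K}\Delta(t)\ge e^{-r'K}\Delta(0)\Big]\ge0.9 .\tag{7}$$

*Proof:* See Appendix C. ∎

*Theorem 2:* Let $\epsilon\in(0,1)$, $m\ge0$, $\kappa\ge C_\epsilon(1+m)^2$ and $K\ge K_0(m,\kappa,\epsilon)$. For every design of variance $m$ and every $\delta>0$, some sequential instance with identical clients satisfies (7) with

$$r'=(1+\epsilon)\frac{2S(m)}\kappa .$$

The design and $\delta$ may depend on $K$.

*Proof:* See Appendix D. ∎

The instance in Theorem 2 has a large dimension and a singular Hessian. Suppose, however, that $Q(c\mathbf v)$ has the law of $cQ(\mathbf v)$ for all real $c$, as it does for QSGD [3] and natural dithering [4]. Appendix D then gives the same limit on the almost sure rate with exact gradients and in every dimension, including $d=1$.

*Corollary 1:* For identical clients, as $\kappa/(1+m)^2\to\infty$,

$$\frac{R(m,\kappa)}{R(0,\kappa)}=(1+o(1))\,S(m).$$

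For all $m\ge0$ and $\kappa\ge2$, this ratio is $\Theta(\min\{1+m,\sqrt\kappa\})$.

*Proof:* See Appendix D. ∎

The unquantized rate $R(0,\kappa)$ remains attainable when the Hessians differ. The gain from quantization does not.

*Theorem 3:* Under the hypotheses of Theorem 2, some sequential instance with at most $K$ clients satisfies (7) with $r'=2(1+\epsilon)/\kappa$. These clients have the same minimizers and commuting Hessians.

*Proof:* See Appendix E. ∎

## IV. Performance Evaluation

This section evaluates formula (3) and relates it to [1]. It reports no training experiments.

### A. Size of the Gain

A natural competitor is the arcsine law of [9]–[11], narrowed to meet the variance budget. If $1/h$ is arcsine on $[a,1-a]$, then $h$ is on the boundary of stability and $Eh^2/(Eh)^2=Eh/2$. Its mean is therefore $1+m$ times the deterministic limit. Table I compares this factor with the optimum.

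**TABLE I. Limiting speed-up for identical clients**

| Variance $m$ | 0.01 | 1/8 | 1 | 10 | $m\to\infty$ |
|---|---|---|---|---|---|
| Narrowed arcsine law | 1.01 | 1.125 | 2 | 11 | $\sim m$ |
| Optimum $S(m)$ | 1.09 | 1.55 | 3.59 | 21.2 | $\approx1.933\,m$ |

If the 75% gain of [1] is read as a factor of 1.75, the threshold for guaranteeing it at large $\kappa$ is $m\approx0.19$. The variance $1/8$ of natural compression [4] is below this threshold.

### B. The Quantizer of QuAsyncFL

The variance bound quoted in [1] is that of natural dithering. This quantizer reproduces every vector on a coordinate axis exactly. For a diagonal Hessian and an initial error on an axis, (1) is then the unquantized method. Natural dithering therefore gives no worst-case speed-up at any number of levels.

Now suppose that it is applied to the model, so that $\mathbf w(t)=(1-\alpha)\mathbf w(t-1)+\alpha Q(\mathbf w_{new})$. If $\mathbf w(t)\to\mathbf w^*$ in probability, then $Q(\mathbf w_{new})\to\mathbf w^*$ as well. All outputs of $Q$ lie on finitely many lines. For $d\ge2$, convergence is thus impossible for almost every $\mathbf w^*$.

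These statements do not contradict the measurements in [1], which concern one neural network at moderate accuracy.

### C. Expected Loss

With exact gradients, $E\,\mathbf w(t)$ follows the unquantized recursion. By Jensen's inequality, quantization cannot lower the expected loss in our model. The speed-up holds with probability tending to one, while rare runs have large errors.

## V. Related Work

We review three lines of work. Table II summarizes the closest results.

**Quantized Federated Learning.** The mixing rule comes from [2], and [1] adds quantization to it. Methods with compressed iterates are analyzed in [8]. The bounds in [5] and [6] grow with the variance. They concern the expected error, and the lower bounds in [6] let an adversary choose the quantizer, so they are consistent with Theorem 1. Differential quantization [7] uses memory to match the unquantized rate at finite bit rates.

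**Random Stepsizes.** Acceleration of quadratic problems by the arcsine law is due to Pronzato and Zhigljavsky [9] and Kalousek [10]. Altschuler and Parrilo [11] extend it to separable convex functions and study inexact gradients. They also explain it through potential theory and obtain lower bounds by randomizing the curvature. We use both ideas, and the mechanism behind GainQ belongs to this line of work. Our additions are the solution of the variance-constrained problem and its optimality among all stateless quantizers. Recent schedules for general convex functions, such as [12], are built recursively for a given horizon, which a stateless quantizer cannot do.

**Proof Techniques.** Lemma 2 follows the variational method for logarithmic potentials with an external field [13]. Hiding a hard instance by a random isometry is a standard device in oracle lower bounds [14]. Passing from a negative logarithmic growth rate to the decay of a small moment is classical [15].

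**TABLE II. Closest results**

| Reference | Noise | Variance | Effect on rounds |
|---|---|---|---|
| [1] | Natural dithering | Set by the levels | 75% faster in an experiment |
| [5], [6] | Worst quantizer | Any $m$ | Slower by order $1+m$ |
| [9]–[11] | Best scalar gain | About $\sqrt\kappa/2$ | Faster by about $\sqrt\kappa$ |
| This work | Best stateless quantizer | $1+m\ll\sqrt\kappa$ | Faster by $(1+o(1))S(m)$ for identical quadratic clients |

## VI. Conclusion and Future Work

**Conclusion.** Unbiased gradient quantization can save rounds, as the experiments of [1] suggest. For identical clients with ill-conditioned quadratic losses, the largest factor that a stateless quantizer can guarantee in (1) is asymptotically $S(m)$. For heterogeneous clients it is asymptotically one.

**Limitations and Future Work.** The positive result covers quadratic losses and requires gradient errors that are polynomially small in $\kappa$. GainQ saves rounds, but we do not claim that it saves total bits. We do not know whether a bounded number of bits per coordinate can give a speed-up as $\kappa\to\infty$. The rate $R$ is a worst case over schedules, and the optimum for a prescribed delay and a prescribed $\alpha<1$ remains open.

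## Appendix A: Proofs of Lemmas 1–3

We use standard facts about the arcsine law $\omega$ on $[l_1,l_2]\subset(0,\infty)$; see [13] and [11, Lemma 2.2]. First,

$$\mathrm{p.v.}\!\int\frac{d\omega(y)}{h-y}=\begin{cases}0,&l_1<h<l_2,\\[2pt] \dfrac{\operatorname{sgn}(h-l_1)}{\sqrt{(h-l_1)(h-l_2)}},&h\notin[l_1,l_2].\end{cases}\tag{8}$$

Second, for all real $h$, with equality on $[l_1,l_2]$,

$$\int\ln|1-h/y|\,d\omega(y)\ge\ln\frac{\sqrt{l_2}-\sqrt{l_1}}{\sqrt{l_2}+\sqrt{l_1}} .\tag{9}$$

**Proof of Lemma 1.** Put $q=\tanh X$, $p=X/Y=q\tanh Y$, $a=1/A=q^2$ and $b=1/B$. Since $B=(\cosh^2X+\sinh^2Y)/\sinh^2X$, we have $b=(q^2-p^2)/(1-p^2)$. Hence $0<b<a<1$ and $p^2=(a-b)/(1-b)$.

For complex $\lambda\notin[a,1]$, use the principal square root to define

$$s(\lambda)=\sqrt{\frac{a-\lambda}{1-\lambda}},\qquad G(\lambda)=\frac{s(\lambda)}{b-\lambda}.$$

We have $s(b)=p$, and $G(\lambda)\sim-1/\lambda$ at infinity. Cauchy's formula therefore gives $G(\lambda)=E[1/(z-\lambda)]$ for a random variable $z$ with mass $p$ at $b$ and density

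$$\frac1{\pi(z-b)}\sqrt{\frac{z-a}{1-z}},\qquad a<z<1 .$$

The variable $h=1/z$ has the law $\nu_X$. Its moments are

$$Eh=G(0)=qB=2S_X,\qquad Eh^2=G'(0)=qB\Big(B-\frac{A-1}2\Big).$$

Since $(A-1)/(2B)=1/W$, the second moment equals $(1+m_X)(Eh)^2$. From $A<B$ we obtain $Eh^2\ge S_XB$ and $2S_X=B/\sqrt A\ge\sqrt B$.

The function $u=u_h$ is continuous on $[0,1]\setminus\{b\}$, and $u'=-G$ on $[0,a)\setminus\{b\}$. Using

$$b-\lambda=\frac{(1-a)(s^2-p^2)}{(1-s^2)(1-p^2)},$$

differentiation shows that on $[0,a]\setminus\{b\}$,

$$u=\ln\frac{1+s}{1-s}-p\ln\Big|\frac{s+p}{s-p}\Big|+\text{const}.$$

The constant is the same on both sides of $b$, because $u$ and the explicit expression both equal $p\ln|\lambda-b|$ plus a function that is smooth at $b$. At $\lambda=0$ we have $s=q$, so the expression equals $2X-2pY=0$. The constant is therefore zero, and setting $s=0$ gives $u(a)=0$.

By the sign of $G$, the function $u$ decreases on $(0,b)$ and increases on $(b,a)$. Thus $u\le0$ on $[0,a]$. On $(a,1)$ the boundary values of $G$ are purely imaginary, so $u'=0$ and $u=0$ there. ∎

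**Proof of Lemma 2.** Choose $B'\in(A,B)$ such that

$$\int_A^B\frac{(h-B')(B-h)}{\sqrt{(h-1)(h-A)}}\,dh=0 .\tag{10}$$

This is possible because (10) defines $B'$ as a weighted mean over $(A,B)$. Put $\Gamma(h)=(h-B)(h-B')$, which is positive on $[1,A]$. With $\omega$ the arcsine law on $[1,A]$, define

$$V(h)=\int\ln|1-h/y|\,\Gamma(y)\,d\omega(y),\qquad P(h)=ch-\frac{h^2}2-c' .$$

Here $c=B+B'-(1+A)/2>B$, and $c'$ is chosen so that $P(1)=V(1)$. The function $V$ is locally absolutely continuous and tends to $+\infty$ as $|h|\to\infty$.

Since $(\Gamma(h)-\Gamma(y))/(h-y)=h+y-B-B'$, we get

$$(V-P)'(h)=\Gamma(h)\;\mathrm{p.v.}\!\int\frac{d\omega(y)}{h-y}.$$

By (8), $V-P$ decreases on $(-\infty,1)$ and vanishes on $[1,A]$. It then increases up to $B'$, decreases up to $B$, and increases afterwards. By (10), it vanishes at $B$. Hence

$$V\ge P\text{ on }\mathbb R,\quad\text{with equality exactly on }[1,A]\cup\{B\}.\tag{11}$$

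In particular, $c'=(V-P)(0)>0$.

For $h\sim\nu_X$, (11) and Lemma 1 give

$$EP(h)=EV(h)=\int u_h(1/y)\,\Gamma(y)\,d\omega(y)=0 .$$

Because $P$ is quadratic, any variable $\tilde h$ with mean $2S_X$ and relative variance $\tilde m$ therefore satisfies

$$EP(\tilde h)=2S_X^2(m_X-\tilde m).\tag{12}$$

Next we show that $V(h)\ge P(\vartheta h)$ for all real $h$ and all $\vartheta\in(0,1]$.

- If $h\le0$, then $V(h)\ge0>P(\vartheta h)$.
- If $0\le h\le c$, the claim follows from (11), since $P$ increases on $[0,c]$.
- If $h>c$, then $V(h)\ge V(c)\ge P(c)=\max P$, since $V$ increases beyond $A$.

Let $Z=\int\Gamma\,d\omega$, and let $\sigma$ be the image of $\Gamma\omega/Z$ under $y\mapsto1/y$. Then $V_\sigma=V/Z$. The function $\psi=\min\{V,P(c)\}/Z$ is bounded and satisfies $\psi(h)\ge P(\vartheta h)/Z$. Taking $\vartheta=2S_X/\beta$ and applying (12) proves the lemma with $c_X=2S_X^2/Z$. ∎

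**Proof of Lemma 3.** Suppose that $S_{X'}\ge S_X$. Let $h\sim\nu_{X'}$ and $\vartheta=S_X/S_{X'}$, and let $V,P$ belong to $X$. The variable $\vartheta h$ is stable, so

$$0\ge EV(\vartheta h)\ge EP(\vartheta h)=2S_X^2(m_X-m_{X'}).$$

If $\vartheta<1$, then $\vartheta h<1$ with positive probability, and (11) makes the second inequality strict. Thus $S_X$ and $m_X$ are ordered in the same way, and $S$ is well defined and strictly increasing.

As $X\to\infty$, the bounds $X<Y\le X\coth^2X$ give $Y-X\to0$. The equation $X/Y=\tanh X\tanh Y$ then gives $Y-X\sim4Xe^{-2X}$. By (3), $S_X-1\sim4Xe^{-2X}$ and $m_X\sim e^{-2X}$.

As $X\to0$, we have $Y\to Y_0$ and $m_X\to\infty$, and

$$\frac{S_X}{1+m_X}=\frac{W^2}{4(W-1)\cosh^2X}\to\frac{\cosh^4Y_0}{\cosh2Y_0}=\frac1{1-\tanh^4Y_0}.$$

Both $m_X$ and $S_X$ are continuous in $X$. Hence $S$ is an increasing bijection between the stated intervals, and so it is continuous. ∎

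## Appendix B: Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Write $S=S(m)$. For $0<\gamma\le\min\{\epsilon/2,1/3\}$, define $m'$ by $1+m'=(1+m)(1-\gamma)^4$. By Lemma 3, $\ln S$ is a uniformly continuous function of $\ln(1+m)$. We can therefore fix $\gamma$, depending only on $\epsilon$, so that $S(\max\{m',0\})\ge(1-\epsilon/2)S$.

We first construct $h\in[1,B]$, with $B\le4S^2$, that has the required mean and variance and satisfies

$$\eta\le2S,\qquad u_h\le-\gamma/S\quad\text{on }[1/B,1].\tag{13}$$

If $m'\le0$, take $h=2(1-\gamma)$ and $B=2$.

If $m'>0$, choose $X$ with $m_X=m'$ and use its value of $B$. With probability $1-\gamma$, draw $h$ from $\nu_X$. Otherwise draw $1/h$ from the arcsine law on $[1/B,1]$. By (8), the second component has mean $\sqrt B\le2S_X$. Its second moment is thus at most $2S_XB$, which is at most twice that of $\nu_X$. Hence $2(1-\gamma)S_X\le\eta\le2S_X$ and

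$$\frac{Eh^2}{\eta^2}\le\frac{(1+m')(1+\gamma)}{(1-\gamma)^2}<1+m .$$

Lemma 1 and the equality case of (9) give $u_h\le-2\gamma/\sqrt B\le-\gamma/S$ on $[1/B,1]$. This proves (13).

Put $c_0=\gamma/(2S)$. By monotone convergence and compactness, $[1/B,1]$ is covered by finitely many nondegenerate closed intervals $J$ with

$$E\ln\max_{\lambda\in J}|1-h\lambda|<-c_0 .$$

Each integrand is continuous in $h$. These inequalities therefore persist if we replace $h$ by its conditional mean on a sufficiently fine finite partition of $[1,B]$. The replacement preserves the mean and does not increase the variance.

Differentiating at $\theta=0$ now yields $\theta\in(0,1]$ such that $E\max_J|1-h\lambda|^\theta\le e^{-\theta c_0}$ for every $J$ in the cover.

Let $\kappa\ge4S^2/\gamma$. Then $\kappa\ge B$ and $\eta/\kappa\le c_0$. On the remaining interval $[1/\kappa,1/B]$ we have $0\le1-h\lambda\le1-h/\kappa$, and Jensen's inequality gives $E(1-h/\kappa)^\theta\le e^{-\theta\eta/\kappa}$. Bound the maximum in (5) by the sum over all these intervals and use independence. This proves (5), with $k$ the number of intervals. ∎

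**Proof of Theorem 1.** Use the gain law of Lemma 4, which lies in $[1,B]$. The rounding error in Algorithm 1 has mean zero and norm at most $\delta$. So $Q$ is unbiased, and

$$E\|Q(\mathbf v)\|^2\le(1+\delta^2)\frac{Eh^2}{\eta^2}\|\mathbf v\|^2\le(1+m)\|\mathbf v\|^2$$

when $c$ is small enough. The integer vector $\mathbf z\sqrt d/\delta$ has $\ell_1$-norm at most $d/\delta+d$. There are at most $(2e(1/\delta+2))^d$ such vectors, which gives the bit count.

Let $\mathbf x(t)$ be the projection of $\mathbf w(t)-\mathbf w^*$ onto the range of the common Hessian $M$, and restrict $M$ to that range. Then $\Delta(t)=\|\mathbf x(t)\|$. The gradient and rounding errors together have relative size at most $3\delta$. Also $1-\alpha\le\delta$ and $\|I-h_tM\|\le B$. Hence (1) becomes

$$\mathbf x(t)=(I-h_tM)\,\mathbf x(\pi(t))+\mathbf r_t,\qquad\|\mathbf r_t\|\le\delta\Delta(t-1)+4B\delta\,\Delta(\pi(t)).$$

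Follow the indices $t_0=t$, $t_{j+1}=\pi(t_j)$ down to $t_n=0$. With $\Pi_j=\prod_{i<j}(I-h_{t_i}M)$,

$$\mathbf x(t)=\Pi_n\mathbf x(0)+\sum_{j<n}\Pi_j\mathbf r_{t_j}.$$

The matrix $\Pi_j$ uses only gains with indices above $t_j$, so it is independent of $\mathbf r_{t_j}$.

Normalize $\Delta(0)=1$, and put $\rho=e^{-\theta\eta/\kappa}$ and $\bar\rho=\rho^{1-\epsilon}$. We prove $E\Delta(t)^\theta\le2k\bar\rho^{\,T_t}$ by induction on $t$. The case $t=0$ is clear. The age constraint gives $n\ge T_t$ and $T_{t_j-1}\ge T_{t_{j+1}}\ge T_t-j-1$. By subadditivity of $x^\theta$, (5) and the induction hypothesis,

$$E\Delta(t)^\theta\le k\rho^n+\sum_{j<n}k\rho^j\cdot4k(4B\delta)^\theta\bar\rho^{\,T_t-j-1}\le k\bar\rho^{\,T_t}\Big(1+\frac{4k(4B\delta)^\theta}{\bar\rho-\rho}\Big).$$

Since $\bar\rho-\rho\ge\epsilon\theta\eta/(e\kappa)$, the bracket is at most $2$ when $\delta=c\kappa^{-1/\theta}$ and $c$ is small. This closes the induction. The resulting rate is $(1-\epsilon)\eta/\kappa\ge2(1-\epsilon)^2S(m)/\kappa$. Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. ∎

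## Appendix C: Proof of Lemma 5

**The instance.** Choose $H\ge1$ with $K(1+m)\beta^2/H^2\le1/40$, and put $L=(1+2H)^K$. Choose $0<\varsigma\le\min\{\delta,1/(40K)\}$ with $2KHL^2\varsigma\le e^{-r'K}$.

Take a finite $\varsigma^2$-net $\mathcal N$ in the shell $\{\varsigma\le\|\mathbf y\|\le L\}\subset\mathbb R^n$. For $\mathbf y$ in the shell, let $\hat{\mathbf y}$ be a nearest point of $\mathcal N$. Elsewhere put $\hat{\mathbf y}=\mathbf y$. In both cases $\|\hat{\mathbf y}-\mathbf y\|\le\varsigma\|\mathbf y\|$.

Set $\mathbf w^*=0$ and $\mathbf w(0)=U\mathbf x_0$. A client whose gradient is $U\mathbf y$ computes $U\hat{\mathbf y}$, which respects the tolerance.

**Choice of $U$.** For $\mathbf y\in\mathcal N$, let $\boldsymbol\zeta(\mathbf y)$ be the component of $\beta U^\top Q(U\mathbf y)$ orthogonal to $\mathbf y$. Draw $U$ uniformly at random. Given $U\mathbf y$ and the output of $Q$, the space $U(\mathbf y^\perp)$ is a uniformly random $(n-1)$-dimensional subspace of $(U\mathbf y)^\perp$. By (2),

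$$E\|\boldsymbol\zeta(\mathbf y)\|^2\le\frac{n-1}{d-1}\,m\beta^2L^2 .$$

The net does not depend on $d$. For large $d$ we can therefore fix $U$ so that $\sum_{\mathbf y\in\mathcal N}E\|\boldsymbol\zeta(\mathbf y)\|^2\le\varsigma^3$, where the expectation is now over $Q$ alone.

**Comparison with scalar steps.** Put $\mathbf x_t=U^\top\mathbf w(t)$ and $\mathbf y_t=D_t\mathbf x_{t-1}$, so that $\Delta(t)=\|\mathbf x_t\|$. Write

$$\beta U^\top Q(U\hat{\mathbf y}_t)=h_t\hat{\mathbf y}_t+\boldsymbol\zeta_t,\qquad\boldsymbol\zeta_t\perp\hat{\mathbf y}_t,$$

with $h_t=\beta$ if $\hat{\mathbf y}_t=0$. By (2), $h_t$ is admissible conditionally on the past. Moreover,

$$\mathbf x_t=(I-h_tD_t)\mathbf x_{t-1}-h_t(\hat{\mathbf y}_t-\mathbf y_t)-\boldsymbol\zeta_t .\tag{14}$$

By Markov's inequality, the following hold for all $t\le K$ with probability at least $1-1/40-K\varsigma\ge0.95$:

- $\beta\|Q(U\hat{\mathbf y}_t)\|\le H\|\hat{\mathbf y}_t\|$;
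- $\|\boldsymbol\zeta_t\|\le\varsigma$ whenever $\mathbf y_t$ is in the shell.

On this event, $|h_t|\le H$ and $\|\mathbf x_t\|\le(1+2H)^t\le L$. So $\mathbf y_t$ either lies in the shell or has norm below $\varsigma$. In both cases $\|\boldsymbol\zeta_t\|\le H\varsigma$, and the last two terms of (14) have total norm at most $2HL\varsigma$. With $\bar{\mathbf x}_t=(I-h_tD_t)\cdots(I-h_1D_1)\mathbf x_0$, it follows that

$$\|\mathbf x_t-\bar{\mathbf x}_t\|\le2KHL^2\varsigma\le e^{-r'K}\qquad(t\le K).\tag{15}$$

**Size of the scalar trajectory.** Each $\psi(h_t)$ has conditional mean at least $-r$. By the maximal inequality for square-integrable martingales, with probability at least $0.95$,

$$\sum_{j\le t}\psi(h_j)\ge-rK-\sqrt{20K}\,\sup|\psi|\qquad\text{for all }t\le K .$$

For large $K$, the right side is at least $-r'K+\ln2$. Then (6) gives $\|\bar{\mathbf x}_t\|\ge2e^{-r'K}$. Together with (15), this proves (7). ∎

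## Appendix D: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $\sigma$ be a probability measure with a density on $[1/\kappa,1]$. Gaussian quadrature provides $K+1$ nodes in this interval, with positive weights, that integrate every polynomial of degree at most $2K$ exactly. Let $D$ be the diagonal matrix of the nodes, and let $\mathbf x_0$ consist of the square roots of the weights. For $t\le K$, Jensen's inequality gives

$$\Big\|\prod_{j\le t}(I-h_jD)\mathbf x_0\Big\|^2=\int\prod_{j\le t}(1-h_j\lambda)^2\,d\sigma\ge\exp\Big(2\sum_{j\le t}V_\sigma(h_j)\Big).$$

Thus (6) holds with $D_t=D$ for every $\psi\le V_\sigma$. It remains to choose $\sigma$ and $\psi$. Put $S_1=(1+\epsilon)S(m)$.

*Case 1: $\beta\ge2S_1$.* Choose $X$ with $S_X=S_1$, so that $m_X>m$. Since $A\le4S_1^2\le\kappa$, the measure of Lemma 2 is supported in $[1/\kappa,1]$. That lemma gives $E\psi(h)\ge0$ for all admissible $h$.

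*Case 2: $\beta<2S_1$.* Let $\sigma$ be uniform on $[1/\kappa,(1+2\epsilon)/\kappa]$. Then $V_\sigma(h)=\varphi(h/\kappa)$, where

$$\varphi(z)=\frac1{2\epsilon}\int_1^{1+2\epsilon}\ln|1-zy|\,dy .$$

This function is continuous and bounded below. It is smooth near zero, with $\varphi(0)=0$ and $\varphi'(0)=-(1+\epsilon)$. Hence $\varphi(z)\ge-(1+\epsilon)z-C'z^2$ on $\mathbb R$, for some $C'$ depending only on $\epsilon$.

Let $\psi$ be $V_\sigma$ truncated from above at the maximum of this parabola. For admissible $h$ and $\kappa\ge2C'(1+m)S_1/\epsilon$,

$$E\psi(h)\ge-\frac{(1+\epsilon)\beta}\kappa-\frac{C'(1+m)\beta^2}{\kappa^2}\ge-(1+2\epsilon)\frac{2S_1}\kappa .$$

In both cases Lemma 5 applies with $r=2(1+2\epsilon)S_1/\kappa$ and $r'=2(1+3\epsilon)S_1/\kappa$. Neither choice of $\psi$ depends on the design, so $K_0$ does not either. Rescaling $\epsilon$ proves the theorem. ∎

**Homogeneous quantizers.** Take exact gradients, the sequential schedule, and $M=\lambda\mathbf v\mathbf v^\top$ for a fixed unit vector $\mathbf v$. The error is multiplied by $|1-h_t\lambda|$ in each round. The $h_t$ are independent and admissible, with a common law that does not depend on $\lambda$. With $\sigma,\psi,r$ as above, $\int u_h\,d\sigma\ge E\psi(h)\ge-r$. Some $\lambda\in[1/\kappa,1]$ therefore has $u_h(\lambda)\ge-r$, and the strong law of large numbers bounds the almost sure rate by $r$.

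**Proof of Corollary 1.** The first statement follows from Theorem 1 with Markov's inequality, and from Theorem 2. These results also give the order $1+m$ when $\kappa\ge C_{1/2}(1+m)^2$.

For larger $m$, monotonicity of $R$ in $m$ gives a speed-up of $\Omega(\sqrt\kappa)$. For the reverse bound, let $\sigma$ be the law of $1/y$, with $y$ arcsine on $[1,\kappa]$. By (9), the constant $\psi=\ln\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ is at most $V_\sigma$. Lemma 5 then gives $R(m,\kappa)=O(\kappa^{-1/2})$ for every $m$. ∎

## Appendix E: Proof of Theorem 3

If $\beta<2+2\epsilon$, apply Case 2 of Appendix D with $S_1=1+\epsilon$. Assume from now on that $\beta\ge2+2\epsilon$.

Put $p=1/((1+m)\sqrt\kappa)$, $D=\operatorname{diag}(1/\kappa,1)$ and $\mathbf v=(\sqrt{1-p},\sqrt p)$. Let $\mathbf x_0=\mathbf v^{\otimes K}$. Let $D_t$ act as $D$ on the $t$-th tensor factor and as the identity on the others. These matrices commute, and the squared norm in (6) equals

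$$\prod_{j\le t}\|(I-h_jD)\mathbf v\|^2=\prod_{j\le t}\Big(1+b\big[(h_j-h_*)^2-h_*^2\big]\Big),$$

where $b=p+(1-p)/\kappa^2$ and $h_*=(p+(1-p)/\kappa)/b$.

Let $H=(1+m)(1+\epsilon)^2/\epsilon\ge4$. As $\kappa/(1+m)^2\to\infty$, we have $h_*\to1$ and $bH^2\to0$, uniformly in $m$. Define

$$Z(h)=\min\{|h-h_*|,H\},\qquad\psi(h)=\tfrac12\ln\big(1+b[Z(h)^2-h_*^2]\big).$$

For large $C_\epsilon$, this function is bounded and satisfies (6). The inequality $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives

$$2\psi(h)/b\ge(1-bH^2)Z(h)^2-(1+bH^2)h_*^2 .\tag{16}$$

With $\vartheta=(2+2\epsilon)/\beta\le1$, we also have

$$Z(h)+h_*\ge\min\{\vartheta h,H\}\ge\vartheta h-\frac{(\vartheta h)^2}{4H}.$$

For admissible $h$, taking expectations gives $EZ(h)\ge2+\epsilon-h_*$. Hence $EZ(h)^2\ge(1+\epsilon)^2-o(1)$, and (16) shows that $E\psi(h)\ge0$ once $C_\epsilon$ is large enough.

Lemma 5 now applies with $r=0$. Combining the two ranges of $\beta$ and rescaling $\epsilon$ proves the theorem. ∎

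## References

[1] Y. Liu, P. Huang, F. Yang, K. Huang, and L. Shu, "QuAsyncFL: Asynchronous federated learning with quantization for cloud-edge-terminal collaboration enabled AIoT," *IEEE Internet of Things Journal*, doi:10.1109/JIOT.2023.3290818.

[2] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *NeurIPS*, 2017.

[4] S. Horváth, C.-Y. Ho, L. Horváth, A. N. Sahu, M. Canini, and P. Richtárik, "Natural compression for distributed deep learning," in *Mathematical and Scientific Machine Learning*, 2022.

[5] S. Khirirat, H. R. Feyzmahdavian, and M. Johansson, "Distributed learning with compressed gradients," arXiv:1806.06573, 2018.

[6] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

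[7] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," *IEEE Transactions on Information Theory*, 2022.

[8] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, and M. Takáč, "Distributed fixed point methods with compressed iterates," arXiv:1912.09925, 2019.

[9] L. Pronzato and A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Computational Optimization and Applications*, 2011.

[10] Z. Kalousek, "Steepest descent method with random step lengths," *Foundations of Computational Mathematics*, 2017.

[11] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[12] "On randomization in smooth convex optimization and beating the silver exponent," arXiv:2612.42935.

[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

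[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[15] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
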